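# The oracle complexity of local stochastic optimization with integer variables: sharp exponents in dimensions at most four and at least twelve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many calls to a Monte Carlo oracle are needed to find an $\epsilon$-local minimum on the lattice $\mathbb Z^d$, that is, a feasible point that no neighbor improves by more than $\epsilon$. We assume only unbiased observations, a known variance bound $\sigma^2$, and a known bound $\Delta\ge2\epsilon$ on the initial optimality gap. We prove three results, each up to logarithmic factors. First, for every $d\ge12$ and $\sigma\ge\epsilon$, the minimax number of calls is $d\sigma^2\Delta/\epsilon^3$. In the worst case, therefore, no use of line search, adaptive sampling, or common random numbers improves on moving from neighbor to neighbor. Second, for $d\le4$ and fixed $\sigma,\Delta$, a multiscale algorithm needs only order $\epsilon^{-2}$ calls. This is optimal, and it is the cost of a single neighborhood test. Third, four is the exact threshold for the latter rate: for every $d\ge5$ and fixed $\sigma,\Delta$, at least order $\epsilon^{-15/7}$ calls are necessary. For $5\le d\le11$ our upper and lower exponents do not match.

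**Keywords** Local stochastic optimization · Simulation optimization · Oracle complexity · Integer variables

**Mathematics Subject Classification** 90C15 · 90C10 · 90C56 · 68Q17

## 1 Introduction

We study the simulation optimization (SO) problem

$$
\begin{aligned}
&\text{minimize:} && f(x):=\mathbb E[F(x,\xi)]\\
&\text{subject to:} && x\in\mathcal X\subseteq\mathbb Z^d,
\end{aligned}\tag{Q}
$$

started from the feasible point $0$. Given $x$, an oracle either reports that $x$ is infeasible or returns one observation $F(x,\xi)$. The set $\mathcal X$ may be infinite and unknown, and $f$ need not be convex or Lipschitz. We call $x\in\mathcal X$ an *$\epsilon$-local solution* if

$$f(y)\ge f(x)-\epsilon\quad\text{for all } y\in\mathcal X \text{ with } \|y-x\|_1=1 .$$

If $\epsilon$ is smaller than every nonzero difference between neighboring values, these are exactly the local minima.

Ragavan, Hunter, Pasupathy, and Taaffe [13] solve Problem Q locally with ADALINE, which alternates a statistical neighborhood test with line searches. They establish absorption into the set of local minima, and a bound on the effort in late iterations that is linear in $d$. These guarantees are asymptotic and have instance-dependent constants. They leave open how much simulation the problem requires, and whether looking beyond the current neighborhood reduces that requirement.

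Two benchmarks frame the question. Suppose observations have variance at most $\sigma^2$ and $f(0)-\inf f\le\Delta$. One neighborhood test costs about $d\sigma^2/\epsilon^2$ calls. Neighbor-to-neighbor descent may run about $\Delta/\epsilon$ tests, for a total of $d\sigma^2\Delta/\epsilon^3$. The purpose of a line search is to skip most of these tests. We show that the dimension decides whether any method can be guaranteed to do so.

### 1.1 Approach and key results

Table 1 summarizes our bounds. The lower bounds apply to all randomized algorithms, which may query any point, choose sample sizes adaptively, and reuse random numbers. They hold for unconstrained problems with a unique local minimum, under either Gaussian or bounded noise.

**Table 1** Minimax number of oracle calls for $\sigma=\Delta=1$, up to logarithmic factors

| Dimension | Lower bound (Theorem 2) | Upper bound (Theorem 1) |
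|---|---|---|
| $1\le d\le4$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $d=5$ | $\epsilon^{-15/7}$ | $\epsilon^{-5/2}$ |
| $6\le d\le11$ | $\epsilon^{-4d/(d+4)}$ | $\epsilon^{-3}$ |
| $d\ge12$ | $d\,\epsilon^{-3}$ | $d\,\epsilon^{-3}$ |

The last row is uniform in $d$, so a linear dependence on dimension is necessary. The results rest on four ideas.

(a) To gain $r\epsilon$ in objective value, it suffices to examine about $r^{d/2}$ points at accuracy of order $r\epsilon$, after first gaining $r\epsilon/2$. The noise makes this examination cost $r^{d/2-2}\sigma^2/\epsilon^2$, which does not grow with $r$ when $d\le4$.

(b) The resulting recursion can be arranged so that a call has a second subcall only when it is about to end the search. The number of subcalls is then polylogarithmic in $r$.

(c) A noisy query reveals a hidden feature at a rate proportional to the square of its depth. We turn this into a general second-moment criterion for lower bounds (Lemma 4).

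(d) A long descending path becomes deep, and hence cheap to follow. We prevent this by enclosing the path in nested, randomly placed slabs, each only moderately deeper than the one around it. Twelve dimensions suffice to hide all the slabs at only a logarithmic loss.

### 1.2 Existing results

Locally convergent methods for Problem Q include COMPASS [9], R-SPLINE [15], and ADALINE [13]. Finite-sample guarantees are available under discrete convexity [16] and under convexity-like conditions on graphs [11]. Recent minimax studies treat global solutions, either with integer variables and fully revealed scenarios [6] or with continuous variables [7]. For smooth nonconvex objectives, Arjevani et al. [3] prove that stochastic gradient descent is optimal, in a dimension that grows with $1/\epsilon$. For local solutions of Problem Q without structural assumptions, we know of no earlier result that narrows the gap between $\epsilon^{-2}$ and $\epsilon^{-3}$ in any fixed dimension $d\ge4$.

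With exact function values, local search is much better understood. Aldous [2] introduced random sampling followed by descent, and Aaronson [1] introduced the relational adversary method with paths that share a random prefix. On a grid of side $n$, the randomized complexity is $n^{d/2-o(1)}$ for each fixed $d\ge2$ [14, 17]. Lemma 4 extends Aaronson's method to noisy values.

The closest work concerns stationary points of smooth functions in fixed dimension, with exact values and gradients. Following Bubeck and Mikulincer [5], Zhou, Liu, and Suzuki [18] show that gradient descent is optimal for $d\ge7$. Ou, Paudice, and Wang [12] show that its exponent first becomes optimal at $d=6$. Both papers use nested regions with random entrances and exits, and our hard instances share this architecture. An algorithm in [12] also samples, descends briefly, and explores a component of low points, as each level of our algorithm does.

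The source of difficulty in our problem is different. With exact values, descent already solves Problem Q in $O(d\Delta/\epsilon)$ calls, so the exponents in Table 1 are due to noise. Our instances must hide features in mean square, and our algorithm must choose a statistical accuracy at every scale. We also borrow the conical penalty of Ekeland's variational principle [8], and the use of multiscale increments to make a path unpredictable [4, 14].

## 2 Preliminaries

This section fixes notation, assumptions, and the oracle model.

### 2.1 Notation, definitions, and a useful result

We write $x^+:=\max\{x,0\}$, and $\log$ is to base 2. Intervals that describe lattice sets contain only integers. Constants in $O(\cdot)$ are absolute, and those in $O_d(\cdot)$ depend only on $d$. Two lattice points are *neighbors* if their $\ell_1$ distance is one. We set $f:=+\infty$ outside $\mathcal X$.

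**Definition 1** A point $x$ is an *$\eta$-local minimum* of $g:\mathbb Z^d\to\mathbb R\cup\{+\infty\}$ if $g(x)<\infty$ and $g(y)\ge g(x)-\eta$ for every neighbor $y$ of $x$.

We estimate function values by the median of means; see [10]. The following bound is a consequence of the inequalities of Chebyshev and Hoeffding.

**Lemma 1** (Median of means) *Let $\alpha>0$ and $p\in(0,1/3]$. For a distribution with variance at most $\sigma^2$, take the median of $\lceil8\ln(1/p)\rceil$ independent sample means, each of size $\lceil4\sigma^2/\alpha^2\rceil$. It lies within $\alpha$ of the expectation with probability at least $1-p$.*

### 2.2 Standing assumptions

The positive numbers $\epsilon,\sigma,\Delta$ are known to the algorithm, and $\Delta\ge2\epsilon$.

**Assumption 1** We have $0\in\mathcal X$ and $f(0)-\inf_{\mathcal X}f\le\Delta$.

**Assumption 2** The variables $\xi_1,\xi_2,\ldots$ are i.i.d. For each $x\in\mathcal X$, $F(x,\xi_1)$ has mean $f(x)$ and variance at most $\sigma^2$.

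Throughout, we write

$$L:=\Delta/\epsilon\ge2,\qquad m:=\sigma^2/\epsilon^2 .$$

### 2.3 Oracle calls, random fields, and common random numbers

In one *oracle call*, an algorithm chooses a pair $(x,i)$ using its past observations and a random seed. It receives $F(x,\xi_i)$, or a report of infeasibility. Using one index $i$ at several points is the use of common random numbers.

**Definition 2** The *oracle complexity* $\mathsf C_d(\epsilon,\sigma,\Delta)$ is the least $T$ for which some algorithm makes at most $T$ calls and returns an $\epsilon$-local solution with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2.

Our lower bounds use the random field

$$F(x,\xi)=f(x)+\xi(x),\tag{1}$$

where the $\xi(x)$, $x\in\mathcal X$, are i.i.d. with density $\varphi$. We allow $\varphi$ to be either the $N(0,\sigma^2)$ density or $\sigma^{-1}\cos^2(\pi y/(2\sigma))$ on $[-\sigma,\sigma]$. The second choice gives a uniformly bounded error field, which meets the sub-exponential assumption of [13]. In both cases, for every real $\zeta$,

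$$\int\Big(\sqrt{\varphi(y)}-\sqrt{\varphi(y-\zeta)}\Big)^2dy\le\zeta^2\int\big((\sqrt\varphi)'\big)^2\le\frac{3\zeta^2}{\sigma^2},\tag{2}$$

since the last integral equals $1/(4\sigma^2)$ and $\pi^2/(4\sigma^2)$, respectively.

## 3 A multiscale algorithm for SO with integer variables

The algorithm is built from procedures $\mathrm{SDF}_j$ (*sample, drop, flood*), one for each level $j\ge0$. A procedure receives a *working function* $g$ and a point $x$ with $g(x)<\infty$. A working function is $f$ plus a known function with values in $\mathbb R\cup\{+\infty\}$.

To *estimate* $g(z)$ to accuracy $\alpha$ means to apply Lemma 1 with fresh observations and a fixed failure probability $p$. This takes $O((1+\sigma^2/\alpha^2)\ln(1/p))$ calls. Infinite values are recognized without error.

For $j\ge0$, let

$$h_j:=2^{j-2}\epsilon,\qquad\alpha_j:=\frac{h_j}{32},\qquad\eta_j:=\epsilon-\frac{\epsilon}{2(j+1)},$$

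and for $j\ge1$, let

$$\kappa_j:=\eta_j-\eta_{j-1}=\frac{\epsilon}{2j(j+1)},\qquad R_j:=\frac{h_j}{\kappa_j}=j(j+1)2^{j-1}.$$

A procedure returns a flag and a point. At level $j$, the flag `drop` announces a decrease of at least $h_j$, and `stop` announces an $\eta_j$-local minimum.

**Algorithm 1** (Input: top level $J$ and failure probability $p$)

1. Set $x\leftarrow0$.
2. Repeat $(\text{flag},x)\leftarrow\mathrm{SDF}_J(f,x)$ until the flag is `stop`.
3. Return $x$.

### 3.1 Procedure $\mathrm{SDF}_0$: the neighborhood test

The lowest level is a fixed-precision counterpart of the local optimality test in [13].

**Algorithm 2** $\mathrm{SDF}_0(g,x)$

1. Estimate $g$ to accuracy $\alpha_0$ at $x$ and at its $2d$ neighbors.
2. If the estimate at some neighbor $y$ is at least $3\epsilon/8$ below that at $x$, return (`drop`, $y$). Otherwise return (`stop`, $x$).

### 3.2 Procedure $\mathrm{SDF}_j$: sampling, dropping, and flooding

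Sampling finds a value below which few points lie. A recursive call gets below that value, and the low region reached is then explored exhaustively. The region either leads far away, which certifies a large decrease, or traps a local minimum.

**Algorithm 3** $\mathrm{SDF}_j(g,x)$, for $j\ge1$

Let $u(z):=g(z)+\kappa_j\|z-x\|_1$ and $B:=\{z\in\mathbb Z^d:\|z-x\|_\infty\le R_j\}$. All estimates below have accuracy $\alpha_j$.

1. *Sample.* Draw $\lceil|B|^{1/2}\rceil$ independent uniform points of $B$. Estimate $u$ at these points and at $x$. Let $\hat u$ be the smallest estimate, obtained at $x_1$.
2. *Drop.* Call $\mathrm{SDF}_{j-1}(u,x_1)$, and let $x_2$ be the point returned. If its flag is `stop`, return (`stop`, $x_2$).
3. *Flood.* Set $W\leftarrow\{x_2\}$. While $W\subseteq B$ and some $z\notin W$ adjacent to $W$ has not been examined in this step, estimate $u(z)$, and add $z$ to $W$ if the estimate is at most $\hat u-3\alpha_j$. If $W$ now contains a point $y\notin B$, return (`drop`, $y$).
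4. *Finish.* Estimate $u$ on $W$, and let $x_3$ have the smallest estimate. Let $u_W$ equal $u$ on $W$ and $+\infty$ elsewhere. Call $\mathrm{SDF}_{j-1}(u_W,x_3)$, let $y$ be the point returned, and return (`stop`, $y$).

## 4 Upper bound analysis

Call an estimate *good* if it has its stated accuracy. Call the draw in Step 1 *good* if at most $|B|^{1/2}\ln(1/p)$ points of $B$ have a value of $u$ strictly below the values at all drawn points.

Each estimate and each draw is good with conditional probability at least $1-p$, given the past. For a draw, let $q:=\lfloor|B|^{1/2}\ln(1/p)\rfloor+1$. If $q>|B|$, the draw is always good. Otherwise it is good when it hits one of the $q$ lowest points of $B$, with ties broken arbitrarily. It misses them with probability at most $\exp(-q|B|^{-1/2})\le p$.

A procedure call is *good* if all its estimates and draws are good, including those in subcalls.

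**Lemma 2** (Correctness) *Suppose a good call $\mathrm{SDF}_j(g,x)$ returns the point $y$.*

1. *If the flag is* `drop`*, then $g(y)\le g(x)-h_j$.*
2. *If the flag is* `stop`*, then $y$ is an $\eta_j$-local minimum of $g$, and $g(y)\le g(x)+h_j/2$.*

*Proof* For $j=0$, estimated differences are accurate to within $\epsilon/64$, which gives both claims.

Let $j\ge1$, assume the claims at level $j-1$, and write $\alpha=\alpha_j$. Then $h_{j-1}=16\alpha$. The penalty $u-g$ changes by $\kappa_j$ between neighbors, so an $\eta_{j-1}$-local minimum of $u$ is an $\eta_j$-local minimum of $g$. Step 1 gives

$$u(x_1)\le\hat u+\alpha,\qquad\hat u\le g(x)+\alpha.\tag{3}$$

If the call returns in Step 2, then $x_2$ is an $\eta_j$-local minimum of $g$. Also,

$$g(x_2)\le u(x_2)\le u(x_1)+8\alpha\le g(x)+10\alpha\le g(x)+h_j/2 .$$

Otherwise $u(x_2)\le\hat u-15\alpha$. Together with the admission rule in Step 3, this yields

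$$u(z)\le\hat u-2\alpha\quad\text{for all }z\in W.\tag{4}$$

If the call returns $y\notin B$ in Step 3, then (3) and (4) give $g(y)\le u(y)-\kappa_jR_j\le g(x)-h_j$.

Suppose Step 4 is reached. Every $z\notin W$ adjacent to $W$ was rejected, so $u(z)>\hat u-4\alpha$. Moreover,

$$u(x_3)\le\min_Wu+2\alpha\le\hat u-13\alpha .$$

The subcall cannot decrease $u_W$ by $16\alpha$, so its flag is `stop`. Its output $y$ is thus an $\eta_{j-1}$-local minimum of $u_W$, with $u(y)\le u(x_3)+8\alpha\le\hat u-5\alpha$. All neighbors of $y$ outside $W$ have larger values of $u$. Hence $y$ is an $\eta_{j-1}$-local minimum of $u$, and so an $\eta_j$-local minimum of $g$. Finally, $g(y)\le u(y)\le g(x)$ by (3). □

**Lemma 3** (Cost) *A good call at level $J$ makes at most $Z_J$ oracle calls if its flag is* `drop`*, and at most $(J+1)Z_J$ if its flag is* `stop`*, where*

$$Z_J=O_d\Big((J+1)^{d+1}\big(2^{Jd/2}+m\,2^{J(d/2-2)^+}\big)\ln^2(1/p)\Big).$$

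*Proof* Consider a good call at level $j\ge1$. Every drawn point has $u\ge\hat u-\alpha$. By (4), all points of $W$ are strictly lower, so $|W|\le|B|^{1/2}\ln(1/p)+1$. Step 3 examines at most $2d|W|$ points. Excluding subcalls, the number of oracle calls is therefore at most

$$c_j=O_d\big((j+1)^d\,2^{jd/2}(1+m4^{-j})\ln^2(1/p)\big).$$

This bound also holds for $j=0$. Put $Z_j:=c_0+\cdots+c_j$, which has the stated order.

A call at level $j\ge1$ with flag `drop` has exactly one subcall, whose flag is also `drop`. By induction it costs at most $Z_j$. A call with flag `stop` has one subcall with flag `stop` and at most one with flag `drop`. By induction it costs at most $c_j+Z_{j-1}+jZ_{j-1}\le(j+1)Z_j$. □

**Theorem 1** (Upper bounds) *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1/3]$. For each bound below, $J$ and $p$ can be chosen so that, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-local solution within that number of oracle calls.*

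1. *$O\big(dL(1+m)\log(dL/\delta)\big)$.*
2. *For any $r\in[1,L]$,*
$$O_d\Big(\frac Lr\big(r^{d/2}+m\,r^{(d/2-2)^+}\big)\log^{d+4}(L/\delta)\Big).$$
3. *If $\mathcal X\subseteq[-n,n]^d$ for a known $n\ge2$, then regardless of $\Delta$,*
$$O_d\Big(\big(n^{d/2}+m\,n^{(d/2-2)^+}\big)\log^{d+4}(n/\delta)\Big).$$

*Proof* Suppose every call among the first $\lfloor\Delta/h_J\rfloor+1$ iterations is good. By Lemma 2 and Assumption 1, at most $\Delta/h_J=4L2^{-J}$ of these calls have flag `drop`. The algorithm therefore stops within these iterations. Its output is an $\epsilon$-local solution because $\eta_J<\epsilon$.

*(Part 1)* Take $J=0$. These iterations make at most $(4L+1)(2d+1)$ estimates. Let $p$ be $\delta$ divided by this number, and apply Lemma 1 and a union bound.

*(Part 2)* Take $J=\lfloor\log r\rfloor$. Whether or not errors occur, one iteration involves fewer than $2^{J+1}$ procedure calls. A call at a positive level makes $O_d(|B|)$ estimates of its own, since the flood ends on leaving $B$. The iterations considered therefore involve at most $L^{O_d(1)}$ estimates and draws. Let $p$ be $\delta$ divided by this bound. With probability at least $1-\delta$ all are good, and Lemma 3 then bounds the cost by $(4L2^{-J}+J+1)Z_J$.

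*(Part 3)* Take $J=\lceil\log n\rceil$. In the first call, $B\supseteq\mathcal X$. The flood contains only feasible points, so this call has flag `stop`. It involves at most $n^{O_d(1)}$ estimates and draws. Choose $p$ as before and apply Lemma 3. □

Aborting a run when it exceeds the stated bound gives the deterministic budget required by Definition 2.

## 5 Lower bound analysis

We first reduce lower bounds to a second-moment calculation. We then construct the hard objectives and carry out that calculation.

### 5.1 A second-moment criterion

**Lemma 4** (Noisy relational adversary) *Let $(f_\omega)$ be a finite family of objectives on a common feasible set, observed through (1). Suppose each $f_\omega$ has exactly one $\epsilon$-local solution $z_\omega$. Let $(\omega,\omega')$ be an exchangeable random pair such that $P\{z_\omega\ne z_{\omega'}\}\ge1/2$ and*

$$\mathbb E\Big[\big((f_\omega(x)-f_{\omega'}(x))^+\big)^2\,\Big|\,\omega\Big]\le\rho\quad\text{for every }\omega\text{ and every feasible }x.\tag{5}$$

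*If an algorithm makes at most $T$ calls and returns $z_\omega$ with probability at least $2/3$ on every $f_\omega$, then $T\ge\sigma^2/(432\rho)$.*

*Proof* Repeated pairs $(x,i)$ and infeasible queries carry no information about $\omega$. We may thus assume that the algorithm makes exactly $T$ calls, at distinct pairs with feasible $x$. Their errors are independent.

The transcript after $t$ calls consists of the seed and the answers $y_1,\ldots,y_t$. It determines the query points $x_1,\ldots,x_{t+1}$. Relative to the product of the seed's law and Lebesgue measure, its density under $f_\omega$ is $p^t_\omega=\prod_{i\le t}\varphi(y_i-f_\omega(x_i))$. With $0/0:=0$, define

$$\psi(p,q):=\frac{pq}{p+q},\qquad\Psi_t:=\mathbb E\int\psi(p^t_\omega,p^t_{\omega'}),$$

so that $\Psi_0=1/2$.

For numbers $p,q>0$ and probability densities $a,b$,

$$\psi(p,q)-\int\psi(pa,qb)=\psi(p,q)^2\int\frac{(a-b)^2}{pa+qb}\le\min\{p,q\}\int\frac{(a-b)^2}{a+b}.\tag{6}$$

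Indeed, both sides of the equality are $p+q$ times the variance of $pa/(pa+qb)$ under the density $(pa+qb)/(p+q)$. The inequality uses $\psi(p,q)\le\min\{p,q\}$. The resulting bound is trivial when $pq=0$.

Since $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$, (2) and (6) give

$$\Psi_t-\Psi_{t+1}\le\frac6{\sigma^2}\,\mathbb E\int\min\{p^t_\omega,p^t_{\omega'}\}\,\zeta^2,\qquad\zeta:=f_\omega(x_{t+1})-f_{\omega'}(x_{t+1}).$$

The integrand is at most $p^t_\omega(\zeta^+)^2+p^t_{\omega'}((-\zeta)^+)^2$. By exchangeability, the two terms have the same expected integral. For the first, fix $\omega$ and the transcript, and average over $\omega'$ using (5). Its expected integral is at most $\rho$. Summing over $t$,

$$\tfrac12-\Psi_T\le12\rho T/\sigma^2.\tag{7}$$

For probability densities $p,q$, the Cauchy–Schwarz inequality gives

$$\frac12-\int\psi(p,q)=\int\frac{(p-q)^2}{4(p+q)}\ge\frac18\Big(\int|p-q|\Big)^2 .$$

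If $z_\omega\ne z_{\omega'}$, the output equals $z_\omega$ with probability at least $2/3$ under $f_\omega$ and at most $1/3$ under $f_{\omega'}$. In that case $\int|p^T_\omega-p^T_{\omega'}|\ge2/3$. Hence $\frac12-\Psi_T\ge1/36$, and (7) completes the proof. □

### 5.2 The hard objectives

Fix an integer $\ell$ with $5\le\ell\le\min\{d,12\}$. Let $s_0:=1$. For $k=1,\ldots,K$, let $s_k,w_k,n_k\ge1$ be powers of two satisfying

$$s_k=4n_kw_k,\qquad w_k\ge s_{k-1}.\tag{8}$$

We choose their values in Sect. 5.4. Put $N_k:=n_1\cdots n_k$ and $N_0:=1$.

**Positions and labels.** The first $\ell$ coordinates of a point form its *position*. From the other coordinates, form $K+1$ blocks of size $q:=\lfloor(d-\ell)/(K+1)\rfloor$, called *labels* $0,\ldots,K$. The construction uses label values in $A:=\{0,e_1,\ldots,e_q\}\subset\mathbb Z^q$, where the $e_i$ are unit vectors. The case $q=0$ is allowed, and always

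$$D:=|A|=q+1\ge\frac{d}{\ell(K+1)}.\tag{9}$$

Labels serve only to produce the factor $d$ in the lower bound.

Let $P_0:=\{0\}\subset\mathbb Z^\ell$ and $\mathcal B_0:=\{0\}\subset\mathbb Z^d$. For $k\ge1$, define the slab

$$P_k:=[0,s_k)^2\times[0,2w_k)^{\ell-2}.$$

Let $\mathcal B_k$ consist of the points with position in $P_k$, labels $0,\ldots,k$ in $A$, and all other coordinates zero. A unit step toward the origin never leaves $\mathcal B_k$.

**Routes.** A *level-$k$ route* is a random walk in $\mathcal B_k$ that starts at $0$ and has a deterministic duration $\tau_k$. Each step moves to a neighbor or stays in place. Its last point is its *exit*. The level-$0$ route is the single point $0$, with $\tau_0=0$.

For $k\ge1$, write $n=n_k$ and $w=w_k$, and let $2^{\nu(i)}$ be the largest power of two dividing $i$. The route is defined as follows, with all random choices independent.

1. Set $Y_0:=0$. For $i=1,\ldots,n$, obtain $Y_i\in[0,2n)$ from $Y_{i-1}$ by replacing its binary digit of weight $2^{\nu(i)}$ with a fresh fair bit.
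2. For $i\le n$, the point $a_i$ has position $2w(i-1,Y_i,0,\ldots,0)+U_i$, where $U_i$ is uniform on $[0,w)^\ell$. The exit $a_{n+1}$ has position uniform on $P_k$. For each of these $n+1$ points, label $k$ is uniform on $A$, and the remaining coordinates are zero.
3. From each $a_i$ with $i\le n$, the walk follows a translated copy of the level-$(k-1)$ route. This copy lies in *subroom $i$*, the set $a_i+\mathcal B_{k-1}$, and ends at a point $b_i$. Put $b_0:=0$.
4. For $i=0,\ldots,n$, *corridor $i$* joins $b_i$ to $a_{i+1}$. Its first step sets label $0$ to a fresh uniform element of $A$. It then moves the position coordinates monotonically to their targets, one at a time, in the order $\ell,\ell-1,\ldots,1$. Next it corrects labels $1,\ldots,k$, passing through zero, which takes at most three steps. It waits as necessary, and its last step resets label $0$ to zero.

By (8), every side of $P_{k-1}$ is at most $w$. The positions in subroom $i$ therefore lie in

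$$[2w(i-1),2wi)\times[2wY_i,2w(Y_i+1))\times[0,2w)^{\ell-2}.\tag{10}$$

Thus the subrooms are disjoint, and all subrooms and corridors lie in $\mathcal B_k$.

For $1\le i<n$, corridor $i$ needs at most $2w(2^{\nu(i+1)}+\ell+1)+5$ steps, and we give it duration $33w2^{\nu(i+1)}$. We give corridors $0$ and $n$ duration $33s_k$, which also suffices. Since $\sum_{i\le n}2^{\nu(i)}\le n(1+\log n)$, we have $\tau_k\le n_k\tau_{k-1}+O(s_k\log s_k)$. As $n_ks_{k-1}\le s_k/4$, induction gives an absolute constant $C_1$ with

$$\tau_k\le C_1s_k\log s_k\qquad(k\ge1).\tag{11}$$

**The objective.** Let $\omega$ collect all the choices of a level-$K$ route $\gamma_0,\ldots,\gamma_{\tau_K}$. Each nested copy of a level-$k$ route, including the whole route, starts at some deterministic time $t_R$. It has an associated *room* $R:=\gamma_{t_R}+\mathcal B_k$. Rooms of the same level are disjoint. The $N_K$ rooms of level zero are called *leaves*. Define

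$$G_\omega(x):=\min\Big\{\|x\|_1,\ \ \min_{t:\,\gamma_t=x}(-t),\ \ \min_{R\ni x}\big(\|x-\gamma_{t_R}\|_1-t_R\big)\Big\},\qquad f_\omega:=2\epsilon G_\omega,\tag{12}$$

where an empty minimum is $+\infty$.

**Lemma 5** *The exit $z_\omega:=\gamma_{\tau_K}$ is the only $\epsilon$-local solution of $f_\omega$, and $f_\omega(0)-\inf f_\omega\le2\epsilon\tau_K$. This holds on $\mathbb Z^d$ and on any box containing $\mathcal B_K$.*

*Proof* We have $G_\omega(0)\le0$ and $G_\omega\ge-\tau_K=G_\omega(z_\omega)$. It remains to show that each $x\ne z_\omega$ has a neighbor where $G_\omega$ is smaller by at least one.

Suppose the minimum in (12) is attained by a term $-t$. Then $t$ is the last visit to $x$, and $t<\tau_K$. The point $\gamma_{t+1}$ is the required neighbor.

Otherwise the minimum is attained by a distance term. The point $x$ is not the center of that term, because at its center the term equals one of the terms $-t$. A unit step toward the center stays in the term's domain and lowers it by one. □

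### 5.3 Bounding the second moment

Order the choices in $\omega$ as the walk uses them. The choices defining a corridor and its endpoint are made when that corridor begins. Pick the index $v$ of a leaf uniformly and independently of $\omega$. Let $\omega'$ agree with $\omega$ in all choices made before the walk reaches leaf $v$, and redraw the remaining choices independently.

The pair $(\omega,\omega')$ is exchangeable. The final exit is always redrawn, so $P\{z_\omega\ne z_{\omega'}\}\ge1/2$. Put $S_0:=1$ and $S_k:=s_k^2w_k^{\ell-3}$ for $k\ge1$.

**Lemma 6** (Hiding Lemma) *For an absolute constant $C_2$, every $\omega$, and every $x$,*

$$\mathbb E\Big[\big((G_\omega(x)-G_{\omega'}(x))^+\big)^2\,\Big|\,\omega\Big]\le\frac{C_2\log^3s_K}{DN_K}\sum_{k=1}^Ks_k^2\left(\frac{N_{k-1}|P_{k-1}|}{w_k^\ell}+\frac{N_{k-1}}{S_{k-1}}+\frac{N_k}{w_k^{\ell-1}}\right).\tag{13}$$

The three terms correspond to hitting a later subroom, the corridor leaving the current subroom, and a later corridor or the exit.

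*Proof (Step 1: where the objectives differ.)* Let $R_k(v)$ be the level-$k$ room containing leaf $v$. This room and its starting time are the same under $\omega$ and $\omega'$. Suppose $v$ lies in its subroom $j$. Let $\Phi_k(v)\subseteq R_k(v)$ be the union, under $\omega'$, of its subrooms $i>j$, the interiors of its corridors $i\ge j$, and its exit. The interior of a corridor consists of the points visited strictly between its first and last times.

Suppose $G_{\omega'}(x)<G_\omega(x)$. The two walks agree until leaf $v$. The term attaining $G_{\omega'}(x)$ must therefore come from a visit at, or a room starting at, a later time $t$. In either case $G_{\omega'}(x)\ge-t$.

Let $k\ge1$ be least with $t\le t_{R_k(v)}+\tau_k$. Then $t$ is after the end of the route in $R_{k-1}(v)$. So $t$ falls in the interior of a subsequent corridor of $R_k(v)$, during the route of a later subroom, or at the exit. A room can start only in the second case, and it then lies inside that subroom. Hence $x\in\Phi_k(v)$.

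The room $R_k(v)$ also contributes to $G_\omega(x)$. Therefore

$$G_\omega(x)-G_{\omega'}(x)\le H_k:=\tau_k+\max_{z\in\mathcal B_k}\|z\|_1=O(s_k\log s_k).$$

The left side of (13) is thus at most

$$\frac1{N_K}\sum_{k=1}^KH_k^2\sum_vP\{x\in\Phi_k(v)\mid\omega,v\}.\tag{14}$$

Fix $k$, and write $n=n_k$ and $w=w_k$. At most one level-$k$ room of $\omega$ contains $x$, and only its leaves contribute to the inner sum. Translate this room to $\mathcal B_k$. Each of its subrooms contains $N_{k-1}$ leaves. Below, $j$ is the index of the subroom containing $v$, and probabilities refer to the redrawn choices.

*(Step 2: later subrooms.)* By (10), the first coordinate of $x$ determines the only index $i$ for which subroom $i$ can contain $x$. Let $j<i$. Containment requires a prescribed value of $Y_i$, one of at most $|P_{k-1}|$ values of $U_i$, and a prescribed value of label $k$. These three conditions concern independent choices.

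For every $b\ge0$ with $2^{b+1}\le i-j$, some index $i'\in\{j+1,\ldots,i\}$ has $\nu(i')=b$. At least $\lfloor\log(i-j)\rfloor$ digits of $Y_i$ are therefore fresh fair bits. The containment probability is at most

$$\frac2{i-j}\cdot\frac{|P_{k-1}|}{w^\ell}\cdot\frac1D .$$

Summing over leaves gives at most $2(1+\ln n)N_{k-1}|P_{k-1}|/(Dw^\ell)$.

*(Step 3: corridors.)* For $1\le i<n$, corridor $i$ has first coordinate in $[2w(i-1),2w(i+1))$. Including $i=n$, at most three corridors can contain $x$. Fix one of them, with $i\ge j$. Throughout its interior, label $0$ has one fresh uniform value, independent of all positions. This contributes a factor $1/D$.

Condition on $Y_1,\ldots,Y_n$. The position coordinates of $a_{i+1}$ are then independent of each other and of $b_i$, and each is uniform on at least $w$ values. While the corridor moves coordinate $r$, coordinates $r'<r$ equal those of $b_i$, and coordinates $r'>r$ equal those of $a_{i+1}$. Visiting the position of $x$ during this stage thus prescribes $\ell-1$ coordinates.

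Suppose $i=j$ and $k\ge2$. The exit of subroom $i$ is redrawn, so the position of $b_i$ is uniform on a translate of $P_{k-1}$. Recall that $w\ge s_{k-1}\ge2w_{k-1}$. For $r\ge3$, the probability of the prescription is at most $s_{k-1}^{-2}w_{k-1}^{-(\ell-3)}=1/S_{k-1}$. For $r\le2$, it is at most $s_{k-1}^{-1}w^{-(\ell-2)}\le1/S_{k-1}$. Summing over $r$ gives $\ell/S_{k-1}$. This bound holds trivially when $k=1$.

Suppose $i>j$. Condition also on the untranslated route of subroom $i$. Since $U_i$ is redrawn, the position of $b_i$ is uniform on a cube of side $w$. The corresponding bound is $\ell/w^{\ell-1}$.

There are $N_{k-1}$ leaves with $j=i$, and at most $N_k$ with $j<i$. Corridors therefore contribute at most

$$\frac{3\ell}D\left(\frac{N_{k-1}}{S_{k-1}}+\frac{N_k}{w^{\ell-1}}\right).$$

*(Step 4: the exit.)* The exit is redrawn for each of the $N_k$ leaves. It contributes at most $N_k/(D|P_k|)\le N_k/(Dw^{\ell-1})$.

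Substituting Steps 2–4 into (14) proves (13). □

### 5.4 Choosing the scales

**Theorem 2** (Lower bounds) *Define*

$$\beta_d:=\begin{cases}0,&d\le4,\\ 1/7,&d=5,\\ 2(d-4)/(d+4),&6\le d\le11,\\ 1,&d\ge12.\end{cases}$$

*There are absolute constants $c,C>0$ such that, for all $d\ge1$, $\sigma>0$, and $\Delta\ge2\epsilon>0$,*

$$\mathsf C_d(\epsilon,\sigma,\Delta)\ge c\,d\,m\,\max\Big\{1,\frac{L^{\beta_d}}{\log^CL}\Big\}.$$

*The bound holds even if $\mathcal X=\mathbb Z^d$, the objective takes values in $2\epsilon\mathbb Z$ and has a unique local minimum, and the noise is either of the fields in (1).*

*Proof (Part 1: the bound $cdm$.)* For $z\in\{\pm e_1,\ldots,\pm e_d\}$, let $f_z(z):=-2\epsilon$, and let $f_z(x):=2\epsilon\|x\|_1$ for $x\ne z$. The only $\epsilon$-local solution is $z$, and the initial gap is $2\epsilon$. Two independent uniform choices of $z$ satisfy Lemma 4 with $\rho=8\epsilon^2/d$. This proves the bound $cdm$. After adjusting $c$, it also proves the theorem when $d\le4$ or when $L$ is below any fixed constant.

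*(Part 2: general scales.)* Let $d\ge5$ and $\ell:=\min\{d,12\}$. Suppose $0<\theta\le\lambda<1$, set $\beta:=(1-\lambda)/(1-\theta)$, and assume

$$2+\theta\beta+\theta\big(2+(\ell-2)\lambda\big)\le\ell\lambda,\tag{15a}$$
$$2+\theta\beta\le\theta\big(2+(\ell-3)\lambda\big),\tag{15b}$$
$$2+\beta\le(\ell-1)\lambda.\tag{15c}$$

Part 3 uses only eight triples $(\ell,\theta,\lambda)$, so constants depending on them are absolute.

Let $\mu$ be the largest integer with $C_1\mu2^\mu\le L/2$. By Part 1, we may assume $\mu\ge3/(1-\lambda)$. Starting from $\mu$, iterate the map $y\mapsto\lceil\theta y\rceil$, and keep the values that are at least $3/(1-\lambda)$. Each such value satisfies $\lceil\theta y\rceil\le\lceil\lambda y\rceil\le y-2$. List them as $\mu_1<\cdots<\mu_K=\mu$, and set

$$s_k:=2^{\mu_k},\qquad w_k:=2^{\lceil\lambda\mu_k\rceil},\qquad n_k:=\frac{s_k}{4w_k}.$$

Then (8) holds. By (11) and Lemma 5, so does Assumption 1. Also, $s_K$ is at least a constant times $L/\log L$.

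We have $\mu_1=O(1)$, and $\mu_i=\theta^{k-i}\mu_k+O(1)$ for $i\le k$. Consequently $K=O(\log\mu)$, and

$$\log N_k=\sum_{i\le k}\big((1-\lambda)\mu_i+O(1)\big)=\beta\mu_k+O(k).$$

Write $\approx$ for equality up to a factor $\log^{O(1)}L$. Since $2^{O(K)}=\log^{O(1)}L$, we have $N_k\approx s_k^\beta$ and $w_k\approx s_k^\lambda$. For $k\ge2$, we also have

$$N_{k-1}\approx s_k^{\theta\beta},\qquad|P_{k-1}|\approx s_k^{\theta(2+(\ell-2)\lambda)},\qquad S_{k-1}\approx s_k^{\theta(2+(\ell-3)\lambda)}.$$

Conditions (15a)–(15c) say that the three terms in (13), after multiplication by $s_k^2$, have nonpositive exponents of $s_k$. The summand for $k=1$ is $O(1)$ because $s_1=O(1)$. Lemma 6 therefore gives (5) with

$$\rho=\frac{\epsilon^2\log^{O(1)}L}{DN_K}.$$

By Lemma 4, inequality (9), and $N_K\approx L^\beta$, at least $dmL^\beta/\log^{O(1)}L$ calls are necessary.

*(Part 3: the exponents.)* For $6\le\ell\le12$, take $\theta=1/2$ and $\lambda=8/(\ell+4)\ge\theta$. Then

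$$\beta=2(1-\lambda)=\frac{2(\ell-4)}{\ell+4},$$

which equals $1$ at $\ell=12$. The three conditions reduce to $(\ell+4)\lambda\ge4\cdot2$, $(\ell-1)\lambda\ge4$, and $(\ell+1)\lambda\ge4$. The first is an equality, the second is equivalent to $\ell\ge6$, and the third follows from the second.

For $\ell=5$, take $\theta=27/50$ and $\lambda=327/350$, so that $\beta=1/7$. In (15a), the left side is below $4.671$ and the right side is above it. The numbers $2.08$ and $3$ separate the sides of (15b) and (15c) in the same way. □

Combining the upper and lower bounds gives our main result.

**Theorem 3** (The oracle complexity has exponent two exactly when $d\le4$, and exponent three when $d\ge12$.) *Let $\Delta\ge2\epsilon>0$ and $\sigma>0$. There are absolute constants $c,C>0$ such that the following hold.*

1. *If $d\ge12$ and $\sigma\ge\epsilon$, then*
$$\frac{c}{\log^C(\Delta/\epsilon)}\,\frac{d\sigma^2\Delta}{\epsilon^3}\le\mathsf C_d(\epsilon,\sigma,\Delta)\le C\,\frac{d\sigma^2\Delta}{\epsilon^3}\log\frac{d\Delta}\epsilon .$$
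2. *If $d\le4$, then*
$$c\,\frac{\sigma^2}{\epsilon^2}\le\mathsf C_d(\epsilon,\sigma,\Delta)\le C\left(\frac{\sigma^2}{\epsilon^2}+\Big(\frac\Delta\epsilon\Big)^{d/2}\right)\log^8\frac\Delta\epsilon .$$
3. *For fixed $d,\sigma,\Delta$, we have $\mathsf C_d(\epsilon,\sigma,\Delta)=\epsilon^{-2+o(1)}$ as $\epsilon\to0$ if and only if $d\le4$.*

*Proof* The lower bounds are those of Theorem 2. The upper bounds follow from Theorem 1 with $\delta=1/3$: use its first part for $d\ge12$, and its second part with $r=L$ for $d\le4$. The last assertion follows from the second, together with $\beta_d\ge1/7$ for $d\ge5$. □

Taking $r=L$ and $d=5$ in Theorem 1 gives the entry $\epsilon^{-5/2}$ in Table 1.

## 6 Concluding remarks

The threshold at four also appears on a box $\mathcal X=[-n,n]^d$ with no restriction on the optimality gap. For $d\le4$, Theorem 1 gives the bound $n^{d/2}+\sigma^2/\epsilon^2$ up to logarithmic factors. Noise then adds only the cost of one neighborhood test to Aldous's noiseless bound. For $d\ge5$, repeat the proof of Theorem 2 with $s_K$ the largest power of two not exceeding $n$. This gives the lower bound $n^{\beta_d}\sigma^2/\epsilon^2$ up to logarithmic factors in $n$. Letting $\sigma$ grow shows that the additive bound fails in every dimension above four.

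The lower bounds are worst-case statements. Line search and common random numbers can still be very effective when the objective or its error field has more structure, as the experiments in [13] show. Theorem 3 implies that, for $d\ge12$, a guaranteed polynomial improvement over neighbor-to-neighbor descent must assume such structure.

We have not determined the exponent for $5\le d\le11$. In particular, our bounds place the smallest dimension with exponent three only between six and twelve.
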